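\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Contaminated Multi-task Learning: Short Proofs of the Regularization Barrier and the Filtering Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tian, Li and Avella Medina study learning from $K$ tasks of size $n$ in dimension $d$ when an $\epsilon$ fraction of the tasks is corrupted. They show that regularization around a shared center incurs error of order $\epsilon\sqrt{d/n}$ for a broad class of penalties, and that gradient descent with filtering avoids this barrier. We give short proofs of both results. For the barrier, we observe that the profiled loss is concave in the squared distance, so that a single midpoint inequality replaces the Hessian calculations and empirical process bounds of the original proof. This proves the theorem in full, for more penalties and fewer tasks, with absolute constants. For the upper bounds, we compare the variation of gradients between tasks directly with their variation within tasks, and treat personalization as a projection. We obtain the same global and local rates, after correcting a covariance normalization and making precise the initialization and the treatment of repeated runs of the randomized filter.
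\end{abstract}

\section{Introduction}\label{sec:intro}

A method that learns several tasks jointly must cope with tasks that differ from one another and with tasks whose data are corrupted. Tian, Li and Avella Medina \cite{TLA} recently showed that these demands separate two families of methods in high dimension. Shrinking the task parameters toward a common center costs an extra factor $\sqrt d$ under contamination, while filtering the task gradients avoids this cost in a broad regime. Both results have long proofs. The purpose of this paper is to give short ones.

\subsection{Problem setup}

The observations $z_i^{(k)}$, $i\in[n]$, $k\in[K]$, are independent, and identically distributed within each task $k$. For a loss $\ell$ and $\theta\in\R^d$, put
\[
\cL^{(k)}(\theta)=\EE\,\ell(z_1^{(k)},\theta),\qquad \cL=\frac1K\sum_{k=1}^K\cL^{(k)},
\]
and let $\theta^{(k)*}$ and $\theta^*$ be the minimizers of these risks. An adversary leaves the tasks in a set $S$ untouched, where $|S^c|\le\epsilon K$, and overwrites the others. We call the tasks in $S$ \emph{clean} and denote the observed data by $\tilde z_i^{(k)}$. The targets are $\theta^*$ and $\theta^{(k)*}$, $k\in S$.

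\subsection{Our contributions}

\begin{enumerate}[(i)]
\item \textbf{An elementary proof of the regularization barrier.} Theorem~\ref{thm:barrier} contains \cite[Theorem 1]{TLA}. The original proof computes the Hessian of a Moreau envelope and expands the estimating equation. It then separates cases according to the size of the penalty and the differentiability of the envelope, and controls the random terms by symmetrization, a VC bound and Dudley's integral. Our proof compares values of the objective and takes no derivatives. Its core is deterministic, and the only concentration it needs is a lower tail bound for a $\chi^2$ variable.

\item \textbf{A short analysis of multi-task filtering.} Theorem~\ref{thm:filter} gives the rates of \cite[Corollary 1]{TLA}; Remark~\ref{rem:compare} lists the points where our statement differs from the printed one. Here we keep the original strategy and shorten its steps. No population covariance matrix is estimated. One identity gives both the accuracy and the progress of the filter, and the bound for personalized gradients reduces to the non-expansiveness of a projection.
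\end{enumerate}

No result of \cite{TLA} is used in the proofs. We do not revisit the minimax lower bounds of that paper, which reduce to Le Cam's and Fano's methods, or its short arguments for other multi-task frameworks.

\subsection{Related works}

\paragraph{Regularization and the bias of $M$-estimators.}
Duan and Wang \cite{DW} analyze regularization around a shared center with the norm penalty. The passage from penalized least squares to $M$-estimation is well known \cite{SO}, and is also the starting point of \cite{TLA}. A population bias of order $\epsilon\sqrt d$ was shown for the geometric median in \cite[Proposition 2.1]{LRV}, and for smooth convex radial losses as $\epsilon\to0$ in \cite[Section 4.1]{PBR}. The difficulty that radial losses have in rejecting outliers in high dimension is discussed in \cite{Rocke,CA}. Concavity in the squared argument is the classical condition behind half-quadratic minimization \cite{GR} and reweighted least squares; we use it to prove a lower bound. The angle argument that passes from the center to the individual tasks comes from \cite[Appendix A.1]{TLA}.

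\paragraph{Filtering and robust gradient descent.}
Spectral filtering and its analysis through stability are developed in \cite{DKKLMS,DK}, and our Proposition~\ref{prop:filter} is a compact version of that analysis. Deleting one random point at a time, with an additional logarithmic number of deletions allowed for high confidence, appears in \cite{PBR}. Gradient descent with robustly estimated gradients is studied in \cite{PSBR}. The algorithm in Section~\ref{sec:filter}, including its covariance estimator, is due to \cite{TLA}.

\subsection{Notation and organization}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\cB(x,r)$ for a closed ball, and $\|\cdot\|_{\psi_2}$, $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, whose value may change between occurrences. Sections~\ref{sec:barrier} and~\ref{sec:filter} state the two theorems, and Section~\ref{sec:discussion} comments on their scope. The proofs are in Appendices~\ref{app:barrier} and~\ref{app:filter}, which are independent of each other.

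\section{Negative results on regularization}\label{sec:barrier}

In this section all tasks follow the same Gaussian law, $z_i^{(k)}\sim N(\theta^*,I_d)$. Given a penalty $p$, let $(\hat\theta,\hat\theta^{(1)},\dots,\hat\theta^{(K)})$ be any global minimizer of
\begin{equation}\label{eq:pen}
\sum_{k=1}^K\Big\{\frac1{2n}\sum_{i=1}^n\|\tilde z_i^{(k)}-\theta^{(k)}\|^2+p\big(\|\theta^{(k)}-\theta\|\big)\Big\}
\end{equation}
over $\theta,\theta^{(1)},\dots,\theta^{(K)}\in\R^d$.

\begin{assumption}\label{asm:pen}
The function $p:[0,\infty)\to[0,\infty)$ is continuous, non-decreasing and not identically zero, $p(0)=0$, and $t\mapsto p(\sqrt t)$ is concave.
\end{assumption}

\begin{remark}
Assumption 1 of \cite{TLA} implies this one. Its condition (i) excludes $p\equiv0$, and its condition (ii) gives continuity, monotonicity and $p(0)=0$. By its conditions (iii) and (iv), the derivative $p'(\sqrt t)/(2\sqrt t)$ of $p(\sqrt t)$ exists and is non-increasing. Its conditions (v) and (vi), which bound $p''$ from below, are not needed. In particular, the Lasso, ridge, SCAD, MC+ and hard-thresholding penalties are covered, as are bridge penalties with exponent in $(0,2)$.
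\end{remark}

\begin{theorem}\label{thm:barrier}
Let Assumption~\ref{asm:pen} hold, let $0<\epsilon\le1/4$, and let $1/\epsilon\le K\le e^{d/4}/4$. Fix $\theta^*\in\R^d$, a unit vector $v_0$, and a set $S^c$ of $\lfloor\epsilon K\rfloor$ tasks. Replace every observation of these tasks by $\theta^*+\frac12\sqrt{d/n}\,v_0$. Then, with probability at least $1/4$, every minimizer of \eqref{eq:pen} satisfies both
\[
\|\hat\theta-\theta^*\|\ge\frac{\epsilon}{18}\sqrt{\frac dn}
\qquad\text{and}\qquad
\max_{k\in S}\|\hat\theta^{(k)}-\theta^*\|\ge\frac{\epsilon}{54}\sqrt{\frac dn}.
\]
\end{theorem}

Theorem 1 of \cite{TLA} also assumes that $K$ is at most exponential in $d$. It requires $K\gtrsim d/\epsilon^2$, and gives the two conclusions with probabilities $3/16$ and $1/16$. The constants produced by its proof depend on the lower bounds for $p''$.

The idea of our proof is as follows. The outliers are closer to $\theta^*$ than every clean task mean, so by concavity the loss is at least as steep, in the squared distance, at the outliers as at the clean tasks. A step of length $r$ toward the outliers therefore gains order $\epsilon Kr\sqrt{d/n}$ in units of an intermediate slope. In one of two opposite directions, the same step costs the clean tasks only order $Kr^2$. By symmetry, the outliers lie in such a direction at least half of the time.

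\section{Upper bounds through filtering}\label{sec:filter}

We return to a general loss, with the usual convention that $\EE\nabla\ell(z_1^{(k)},\theta)=\nabla\cL^{(k)}(\theta)$. The following conditions are those of \cite[Section 3]{TLA}.

\begin{assumption}\label{asm:erm}
There are positive constants $L,R_0,C_0,c_0$ such that the following hold with $\Theta=\cB(\theta^*,R_0/2)$.
\begin{enumerate}[(i)]
\item For each $k$, we have $\theta^{(k)*}\in\Theta$, and on $\cB(\theta^{(k)*},R_0)\supseteq\Theta$ the risk $\cL^{(k)}$ is $L^{-1}$-strongly convex with $L$-Lipschitz gradient.
\item On $\Theta$, the differences $b_k=\nabla\cL^{(k)}-\nabla\cL$ satisfy $\frac1K\sum_k\|b_k\|^2\le h^2$ and $\|b_k\|\le h^{(k)}$.
\item $\|\nabla\ell(z_i^{(k)},\theta)\|_{\psi_2}\le C_0$ for all $i,k$ and $\theta\in\Theta$.
\item With probability at least $1-(nK)^{-c_0d}$, all the maps $\nabla\ell(z_i^{(k)},\cdot)$ are $L'$-Lipschitz on $\Theta$, where $L'\le C_0(nKd)^{C_0}$.
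\end{enumerate}
\end{assumption}

\subsection{The algorithm}

Let $n,K\ge2$ and $m=\lfloor\epsilon K\rfloor$. At a point $\theta$, each task computes
\begin{equation}\label{eq:local}
\tilde g_k=\frac1n\sum_{i=1}^n\nabla\ell(\tilde z_i^{(k)},\theta),\qquad
\tilde\Sigma_k=\frac1{n(n-1)}\sum_{i=1}^n\big(\nabla\ell(\tilde z_i^{(k)},\theta)-\tilde g_k\big)\big(\nabla\ell(\tilde z_i^{(k)},\theta)-\tilde g_k\big)^\top.
\end{equation}
Algorithms 1--3 of \cite{TLA} use two thresholds $\lambda,\lambda_\Sigma$ and proceed as follows.

\paragraph{Covariance estimation.}
Let $Q$ be the $\binom{K-m}2$-th smallest of the distances $\|\tilde\Sigma_j-\tilde\Sigma_k\|$, $j<k$. Call $k$ \emph{safe} if $\|\tilde\Sigma_j-\tilde\Sigma_k\|\le Q$ for at least $K/4$ indices $j\in[K]$. Let $\hS$ be the average of $\tilde\Sigma_k$ over the safe tasks.

\paragraph{Filtering.}
Start with $I=[K]$. Let $\mu_I$ and $\mathrm{Cov}_I$ be the mean and covariance of the uniform distribution on $(\tilde g_k)_{k\in I}$. If $\lambda_{\max}(\mathrm{Cov}_I-\hS)\le\lambda_\Sigma$, return $g(\theta)=\mu_I$. Otherwise, take a unit eigenvector $v$ for this eigenvalue and give each $k\in I$ the score $f_k=\ip{v}{\tilde g_k-\mu_I}^2$. Let $H$ consist of the $\lceil\epsilon|I|\rceil$ indices with the largest scores. Delete from $I$ one index of $H$, drawn with probability proportional to its score, and repeat. Each run uses fresh randomness.

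\paragraph{Personalization and descent.}
Put $g^{(k)}=g+(1-\lambda/\|\tilde g_k-g\|)_+(\tilde g_k-g)$, and iterate
\[
\hat\theta_{t+1}=\hat\theta_t-\eta\,g(\hat\theta_t),\qquad
\hat\theta^{(k)}_{t+1}=\hat\theta^{(k)}_t-\eta^{(k)}g^{(k)}(\hat\theta^{(k)}_t).
\]
These sequences do not interact and can be computed separately. We make no claim about those belonging to contaminated tasks.

\subsection{Estimation error}

Choose the step sizes so that $\kappa=2\eta/L-L^2\eta^2$ and $\kappa^{(k)}=2\eta^{(k)}/L-L^2(\eta^{(k)})^2$ lie in $(0,1)$. Constants below may depend on $L,R_0,C_0,c_0$ and on an upper bound for the ratios $\eta/\kappa$ and $\eta^{(k)}/\kappa^{(k)}$. For a level $q\ge\epsilon$, the main case being $q=\epsilon$, set $D=d\log(nK)$ and
\[
\gamma=h^2+\frac1n\Big\{\sqrt{\frac DK}+\frac DK+q\log\frac1q+\frac{qD}n\Big\},\qquad
\alpha=\sqrt{\frac D{nK}}+q\sqrt{\frac{\log(1/q)}n}+\sqrt q\,h+\frac q{\sqrt n}\sqrt{\frac Dn}.
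\]
We say that a run of the filter \emph{overruns} if it deletes more than $2qK$ tasks. This is an observable event.

\begin{theorem}\label{thm:filter}
Let Assumption~\ref{asm:erm} hold, let $0<\epsilon\le q\le1/20$, and let all initial points lie in $\Theta$. Take $\lambda=C_1\sqrt{D/n}$ and $\lambda_\Sigma=C_2\gamma$ with sufficiently large constants $C_1,C_2$. Suppose $\alpha+\max_kh^{(k)}\le c_1R_0$ for a sufficiently small constant $c_1\le1$. There is an event of probability at least $1-2(nK)^{-c_0d}$, determined by the data before contamination, on which the following is true for every $S$, every contamination and every $T$. The bounds
\begin{align*}
\|\hat\theta_T-\theta^*\|&\le(1-\kappa)^{T/2}\|\hat\theta_0-\theta^*\|+C\alpha,\\
\|\hat\theta_T^{(k)}-\theta^{(k)*}\|&\le(1-\kappa^{(k)})^{T/2}\|\hat\theta_0^{(k)}-\theta^{(k)*}\|+C\min\big\{\alpha+h^{(k)},\sqrt{D/n}\big\},\quad k\in S,
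\end{align*}
hold simultaneously
\begin{enumerate}[(i)]
\item with probability at least $1-(K+1)Te^{-qK}$ over the randomness of the filter;
\item with probability one if the filter is restarted whenever it overruns. The expected number of runs per gradient is then at most two.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
For $q=\epsilon$, these are the rates and size conditions of \cite[Corollary 1]{TLA}; the term with $(d/n)^{1/4}$ there is dominated by the others. The threshold $\lambda_\Sigma$ has the order prescribed in \cite[Appendix B.5]{TLA}, and our range of $\epsilon$ contains the range $\epsilon<1/42$ of the filtering analysis there. The statements differ in three respects.
\begin{enumerate}[(a)]
\item \emph{Normalization.} In \cite{TLA}, $\tilde\Sigma_k$ has the factor $n^{-2}$ in place of $1/(n(n-1))$. This only adds a bias $O(n^{-2})$ to Lemma~\ref{lem:conc}(d). Hence Theorem~\ref{thm:filter} holds for that version with $\gamma+n^{-2}$ and $\alpha+\sqrt q/n$, which changes no order when $qn\ge1$. The bias cannot always be ignored. For $n=d=1$ the printed formula gives $\hS=0$. With Bernoulli$(1/3)$ data, squared loss and $\epsilon\le\lambda_\Sigma\to0$, the filter then deletes nearly all the ones, and the estimated mean tends to $0$.

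\item \emph{Repeated runs.} The failure probability $e^{-c\epsilon K}$ in \cite{TLA} is derived for one run of the filter, but stated for the whole descent. With restarts, part (ii) removes this term altogether. Without restarts, part (i) gives it when $\epsilon K\ge2\log((K+1)T)$. For smaller $\epsilon K\ge1$, it is obtained by taking $q=\epsilon+K^{-1}\log((K+1)T)$, provided this is at most $1/20$; this changes $\alpha$ and $\gamma$ by logarithmic factors. For $\epsilon K<1$, the proof shows that nothing is ever deleted. We do not prove a bound uniform in $T$ without restarts.

\item \emph{Initialization.} We start in $\Theta$, the set on which heterogeneity is assumed to be bounded, and prove that the iterates stay there. The initialization condition in \cite[Theorem 6]{TLA} is written with the larger radius $R_0$, although the gradient bounds used there are assumed only on $\Theta$.
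\end{enumerate}
\end{remark}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:barrier} traces the barrier to one feature of the estimator: the weight given to a task does not increase with its distance from the center. Outliers placed inside the shell of clean task means then count at least as much as clean tasks, whatever the tuning parameter. The bound for $\hat\theta$ holds for any $M$-estimator whose loss has the form in Lemma~\ref{lem:envelope}, whether or not it comes from a penalty. Like \cite[Theorem 1]{TLA}, our result concerns global minimizers. The appendix of that paper also treats stationary points for large penalties, which our comparison of objective values does not address.

\appendix

\section{Technical details of Section~\ref{sec:barrier}}\label{app:barrier}

Minimizing \eqref{eq:pen} over the task parameters produces the loss
\[
\rho(x)=\min_{z\in\R^d}\big\{\tfrac12\|x-z\|^2+p(\|z\|)\big\}.
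\]
Lemma~\ref{lem:envelope} describes its shape, and Proposition~\ref{prop:sign} is the deterministic core of the lower bound. Assumption~\ref{asm:pen} is in force throughout.

\begin{lemma}[Concavity]\label{lem:envelope}
Every minimizing $z$ lies on the segment $[0,x]$. Moreover, $\rho(x)=\phi(\|x\|^2)$, where $\phi$ is continuous, concave, non-decreasing and not identically zero, and $\phi(0)=0$.
\end{lemma}

\begin{proof}
If $z\notin[0,x]$, its projection onto this segment is strictly closer to both $0$ and $x$, and so has a smaller objective value. Thus $\rho(x)=\phi(\|x\|^2)$ with
\[
\phi(t)=\min_{0\le a\le1}\big\{\tfrac12(1-a)^2t+p(a\sqrt t)\big\}.
\]
The expression in braces is jointly continuous. As a function of $t$ it is concave, non-decreasing and zero at $0$. The minimum inherits these properties. If $p(\sqrt t)>0$, the expression is positive for every $a$, so $\phi(t)>0$.
\end{proof}

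\begin{proposition}[Two opposite contaminations]\label{prop:sign}
Let $m\ge1$ and $K=|S|+m$. Suppose that $\|x_k\|\ge R=\|x_0\|$ for all $k\in S$, and that $0<r\le 2mR/(9K)$. For at least one sign $s\in\{-1,1\}$, the function
\[
F_s(\theta)=\sum_{k\in S}\rho(x_k-\theta)+m\,\rho(sx_0-\theta)
\]
has no global minimizer in $\cB(0,r)$.
\end{proposition}

\begin{proof}
Note that $3r<R$. Let $w\ge0$ be the slope of the chord of $\phi$ between $(R-2r)^2$ and $(R-r)^2$, so that
\begin{equation}\label{eq:chord}
\phi\big((R-r)^2\big)-\phi\big((R-2r)^2\big)=wr(2R-3r).
\end{equation}
By concavity, all chords of $\phi$ to the right of $(R-r)^2$ have slope at most $w$. If $w=0$, then $\phi=\sup\phi>0$ on $[(R-r)^2,\infty)$. In that case $F_s=K\sup\phi$ on $\cB(0,r)$, whereas $F_s(sx_0)\le|S|\sup\phi$, and both signs work.

Now let $w>0$. Let $\theta_0$ minimize $G(\theta)=\sum_{k\in S}\rho(x_k-\theta)$ over $\cB(0,r)$, and put $u=3rx_0/R$. For $k\in S$, the vector $y=x_k-\theta_0$ has norm at least $R-r$. Concavity and the parallelogram law give
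\[
\tfrac12\big\{\rho(y+u)+\rho(y-u)\big\}\le\phi\big(\|y\|^2+9r^2\big)\le\rho(y)+9wr^2 .
\]
Summing over $k\in S$, we find a sign $s$ with $G(\theta_0+su)\le G(\theta_0)+9|S|wr^2$. The point $\theta_0+su$ is within distance $R-2r$ of $sx_0$. Every $\theta\in\cB(0,r)$ is at distance at least $R-r$ from $sx_0$ and has $G(\theta)\ge G(\theta_0)$. By \eqref{eq:chord},
\[
F_s(\theta_0+su)-F_s(\theta)\le9|S|wr^2-mwr(2R-3r)<wr(9Kr-2mR)\le0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}

By translation, assume $\theta^*=0$. Put $R=\frac12\sqrt{d/n}$, $x_0=Rv_0$, $m=\lfloor\epsilon K\rfloor$ and $r=\epsilon R/9$. Since $\epsilon K\ge1$, we have $m\ge\epsilon K/2$, so $r\le2mR/(9K)$. For $k\in S$, let $x_k\sim N(0,I_d/n)$ be the sample mean of task $k$. Minimizing \eqref{eq:pen} over the task parameters leaves $F_1(\theta)$ plus a constant. Hence $\hat\theta$ minimizes $F_1$, and Lemma~\ref{lem:envelope} shows that $\hat\theta^{(k)}\in[\hat\theta,x_k]$ for $k\in S$.

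Let $\mathcal A$ be the event that $\|x_k\|\ge R$ for all $k\in S$ and that $\ip{x_j}{x_k}\le0$ for some $j,k\in S$. By Markov's inequality,
\[
\PP(\|x_k\|<R)=\PP(\chi^2_d<d/4)\le e^{3d/8}\,\EE e^{-3\chi_d^2/2}=e^{3d/8}2^{-d}\le e^{-d/4}.
\]
Given one clean mean, the signs of its inner products with the others are independent and uniform. Since $|S|\ge3K/4\ge3$,
\[
\PP(\mathcal A)\ge1-Ke^{-d/4}-2^{1-|S|}\ge\tfrac12 .
\]
Let $\mathcal A_s$ be the part of $\mathcal A$ on which $F_s$ has no global minimizer in $\cB(0,r)$. Proposition~\ref{prop:sign} gives $\mathcal A=\mathcal A_1\cup\mathcal A_{-1}$. Negating all the clean means preserves their law and exchanges these two events. Therefore $\PP(\mathcal A_1)\ge1/4$. On $\mathcal A_1$ we have $\|\hat\theta\|>r$, which is the first bound.

On the same event, two clean means form an angle of at least $\pi/2$. They cannot both be at an angle less than $\pi/4$ from $-\hat\theta$, so one of them, say $x_k$, is at an angle at most $3\pi/4$ from $\hat\theta$. The unit vector bisecting this angle has inner product at least $r\cos(3\pi/8)>r/3$ with both $\hat\theta$ and $x_k$, and hence with $\hat\theta^{(k)}\in[\hat\theta,x_k]$. Thus $\|\hat\theta^{(k)}\|>r/3$, which is the second bound. \qed

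\section{Technical details of Section~\ref{sec:filter}}\label{app:filter}

We work under the conditions of Theorem~\ref{thm:filter}. Let $g_k$ and $\Sigma_k$ be the quantities \eqref{eq:local} computed from the data before contamination. Suppressing $\theta$, write
\[
\zeta_{ki}=\nabla\ell(z_i^{(k)},\theta)-\nabla\cL^{(k)},\qquad
\xi_k=\frac1n\sum_{i=1}^n\zeta_{ki},\qquad
y_k=g_k-\nabla\cL=\xi_k+b_k .
\]
Lemma~\ref{lem:conc} contains everything we need about the random data. Lemma~\ref{lem:cov} and Proposition~\ref{prop:filter} analyze the algorithm on a fixed input.

\subsection{Concentration and covariance estimation}

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-2(nK)^{-c_0d}$, the following hold for all $\theta\in\Theta$:
\begin{enumerate}[(a)]
\item $\max_k\|\xi_k\|\lesssim\sqrt{D/n}$ and $\|\frac1K\sum_ky_k\|\lesssim\sqrt{D/(nK)}$;
\item $\max_k\|\Sigma_k\|\lesssim(n+D)/n^2$;
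\item $\|\frac1K\sum_{k\in J}y_ky_k^\top\|\lesssim\gamma$ for all $J\subseteq[K]$ with $|J|\le3qK$;
\item $\|\frac1K\sum_k(y_ky_k^\top-\Sigma_k)\|\lesssim\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the inequalities of Hoeffding and Bernstein \cite[Theorems 2.6.2 and 2.8.1]{Ver}. For independent centered variables $W_1,\dots,W_N$ and $t>0$, each of the bounds
\[
\Big|\sum_jW_j\Big|\lesssim\Big(t\sum_j\|W_j\|_{\psi_2}^2\Big)^{1/2},\qquad
\Big|\sum_jW_j\Big|\lesssim(\sqrt{Nt}+t)\max_j\|W_j\|_{\psi_1}
\]
fails with probability at most $2e^{-t}$. Fix $\theta\in\Theta$ and a unit vector $v$, and let $t$ be a large constant multiple of $D$.

Hoeffding's inequality gives $\|\ip v{\xi_k}\|_{\psi_2}\lesssim n^{-1/2}$. Since $\sum_kb_k=0$, it also gives (a) in direction $v$. Next,
\[
0\le v^\top\Sigma_kv\le\frac2{n^2}\sum_i\ip v{\zeta_{ki}}^2 .
\]
This shows that $\|v^\top\Sigma_kv\|_{\psi_1}\lesssim1/n$, and Bernstein's inequality gives (b) in direction $v$.

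There are at most $(e/(3q))^{3qK}\le q^{-3qK}$ sets $J$ in (c). Applying Bernstein's inequality to each, with $t'=t+3qK\log(1/q)$, we get simultaneously
\[
\frac1K\sum_{k\in J}\ip v{y_k}^2\le2h^2+\frac2K\sum_{k\in J}\ip v{\xi_k}^2\lesssim h^2+\frac{|J|+t'}{nK}\lesssim\gamma .
\]

The quadratic form in (d) is
\[
\frac1K\sum_k\big(\ip v{\xi_k}^2-v^\top\Sigma_kv\big)+\frac2K\sum_k\ip v{b_k}\ip v{\xi_k}+\frac1K\sum_k\ip v{b_k}^2 .
\]
The summands in the first sum are independent with $\psi_1$-norm $O(1/n)$. They are centered because the sample variance is unbiased. In absolute value, the three terms are therefore at most constant multiples of $n^{-1}(\sqrt{D/K}+D/K)$, $h\sqrt{D/(nK)}$ and $h^2$. Each of these is $O(\gamma)$.

So far the total failure probability is $O(Ke^{-t})$. Take a union bound over a $1/4$-net of the unit sphere and a $\delta$-net of $\Theta$, with $\delta=(nK)^{-C'}$. There are at most $9^d(1+R_0/\delta)^d=e^{O(D)}$ pairs, and the first net determines norms of vectors and symmetric matrices up to a factor $2$. Thus (a)--(d) hold on the $\delta$-net with probability at least $1-(nK)^{-c_0d}$.

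Finally, the size condition gives $d\lesssim nK$ and $\|b_k\|\lesssim1$. So $L'$ is polynomially bounded in $nK$, and at net points so is $\|\zeta_{ki}\|\le\|\xi_k\|+n\|\Sigma_k\|^{1/2}$. On the event of Assumption~\ref{asm:erm}(iv), moving $\theta$ by $\delta$ changes each $\zeta_{ki}$ and $b_k$ by at most $(L'+2L)\delta$. The expressions inside the norms in (a)--(d) are linear or quadratic in these vectors, so for a large constant $C'$ they change by at most $1/(nK)$. This is absorbed by each right-hand side.
\end{proof}

\begin{lemma}[Covariance]\label{lem:cov}
Let $V=\max_k\|\Sigma_k\|$. For every contamination, $\|\hS\|\le2V$ and $\|\hS-\frac1K\sum_k\Sigma_k\|\le8\epsilon V$.
\end{lemma}

\begin{proof}
The matrices are positive semidefinite, so each clean pair is at distance at most $V$. There are at least $\binom{K-m}2$ such pairs, so $Q\le V$. Since $K/4>m$, every safe task is within $Q$ of a clean one, and its matrix has norm at most $2V$.

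At most $\binom K2-\binom{K-m}2\le mK$ pairs are at distance greater than $Q$. Every unsafe task belongs to more than $3K/4$ of them, so at most $8m/3$ tasks are unsafe. The set $S_0$ of clean safe tasks thus has size at least $(1-4\epsilon)K$. Each of $\hS$ and $\frac1K\sum_k\Sigma_k$ is therefore the sum of $\frac1K\sum_{k\in S_0}\Sigma_k$ and a positive semidefinite matrix of norm at most $4\epsilon\cdot2V$.
\end{proof}

\subsection{Analysis of the filter}

\begin{proposition}\label{prop:filter}
Put $a=\|\frac1K\sum_ky_k\|$, and let $\Gamma>0$ be an upper bound for each of
\[
a^2,\qquad q\|\hS\|,\qquad \Big\|\frac1K\sum_ky_ky_k^\top-\hS\Big\|,\qquad
\max_{|J|\le3qK}\Big\|\frac1K\sum_{k\in J}y_ky_k^\top\Big\| .
\]
If $\lambda_\Sigma/\Gamma$ exceeds a sufficiently large absolute constant, the filter overruns with probability at most $\min\{1/2,e^{-qK}\}$. If it does not overrun, then $\|g-\nabla\cL\|\lesssim a+\sqrt{q\lambda_\Sigma}$.
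\end{proposition}

\begin{proof}
The filter commutes with translations, so we may take its input to be $\tilde y_k=\tilde g_k-\nabla\cL$, which equals $y_k$ for $k\in S$. Consider a set $I$ with $|I^c|\le2qK$. Put $I_0=I\cap S$ and $\omega=|I_0|/K\ge1-3q\ge0.85$, and let $\mu_0$ be the mean of $(y_k)_{k\in I_0}$. The Cauchy--Schwarz inequality on $I_0^c$ gives
\begin{equation}\label{eq:clean}
\omega\|\mu_0\|\le a+\sqrt{3q\Gamma},\qquad\text{and in particular}\quad\|\mu_0\|^2\lesssim\Gamma .
\end{equation}
For any unit vector $v$, put $f_k=\ip v{\tilde y_k-\mu_I}^2$, $\beta=\frac1K\sum_{k\in I\setminus S}f_k$ and $\Delta=\ip v{\mu_I-\mu_0}$. Since $\omega\Delta=\frac1K\sum_{k\in I\setminus S}\ip v{\tilde y_k-\mu_I}$, the same inequality gives
\begin{equation}\label{eq:shift}
\Delta^2\le\epsilon\beta/\omega^2\le\tfrac32\epsilon\beta .
\end{equation}
Expanding the clean scores around $\mu_0$ yields the identity
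\begin{equation}\label{eq:identity}
\frac{|I|}K\,v^\top(\mathrm{Cov}_I-\hS)v=\beta+\omega\Delta^2+
\Big[\frac1K\sum_{k\in I_0}\ip v{y_k}^2-\frac{|I|}Kv^\top\hS v-\omega\ip v{\mu_0}^2\Big].
\end{equation}
The bracket has absolute value at most $4\Gamma+\|\mu_0\|^2\lesssim\Gamma$, and $0\le\omega\Delta^2\le\beta$.

If the filter stops at $I$, then \eqref{eq:identity} gives $\beta\lesssim\lambda_\Sigma$ for every $v$. By \eqref{eq:clean} and \eqref{eq:shift}, $\|\mu_I\|\lesssim a+\sqrt{q\lambda_\Sigma}$, as claimed.

If it does not stop, let $v$ be the eigenvector it uses. Then \eqref{eq:identity} gives $2\beta+C\Gamma\ge0.9\lambda_\Sigma$, so $\beta\ge\lambda_\Sigma/3$. In particular, some task is contaminated. Hence $\epsilon K\ge1$ and $0.9\epsilon K\le|H|\le2\epsilon K$. Since $H$ holds the largest scores and $|I\setminus S|\le\epsilon K$, we have $\frac1K\sum_{k\in H}f_k\ge0.9\beta$. On the other hand, \eqref{eq:clean} and \eqref{eq:shift} give
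\[
\frac1K\sum_{k\in H\cap S}f_k\le\frac3K\sum_{k\in H\cap S}\big(\ip v{y_k}^2+\|\mu_0\|^2+\Delta^2\big)\le C\Gamma+9\epsilon^2\beta\le\frac\beta{20}.
\]
So, conditionally on the past, the deleted task is clean with probability at most $1/18<1/16$.

An overrun requires $N=\lfloor2qK\rfloor+1$ such deletions, and at least $N/2$ of them must remove clean tasks. A union bound over the positions of the clean deletions bounds its probability by $2^N16^{-N/2}=2^{-N}\le\min\{1/2,e^{-qK}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:filter}}

Work on the event of Lemma~\ref{lem:conc}, and fix a contamination and $\theta\in\Theta$. By Lemmas~\ref{lem:conc} and~\ref{lem:cov}, and because $qV\lesssim\gamma$, Proposition~\ref{prop:filter} applies with $\Gamma$ a constant multiple of $\gamma$. Using $q\sqrt{D/K}\le q^2+D/K$, we find that any run that does not overrun satisfies
\begin{equation}\label{eq:global}
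\|g-\nabla\cL\|\lesssim\sqrt{D/(nK)}+\sqrt{q\gamma}\lesssim\alpha .
\end{equation}
For $k\in S$, the vector $g^{(k)}$ is the projection of $g$ onto $\cB(g_k,\lambda)$. By Lemma~\ref{lem:conc}(a), this ball contains $\nabla\cL^{(k)}$. Hence
\begin{equation}\label{eq:personal}
\|g^{(k)}-\nabla\cL^{(k)}\|\le\min\big\{\|g-\nabla\cL^{(k)}\|,\,2\lambda\big\}\le\min\big\{C\alpha+h^{(k)},\,2\lambda\big\}.
\end{equation}

Since $\nabla\cL(\theta^*)=0$, Assumption~\ref{asm:erm}(i) gives $\ip{\nabla\cL(\theta)}{\theta-\theta^*}\ge\|\theta-\theta^*\|^2/L$ and $\|\nabla\cL(\theta)\|\le L\|\theta-\theta^*\|$. Expanding $\|\theta-\theta^*-\eta\nabla\cL(\theta)\|^2$, we obtain, for every $u\in\R^d$,
\begin{equation}\label{eq:step}
\|\theta-\eta u-\theta^*\|\le\sqrt{1-\kappa}\,\|\theta-\theta^*\|+\eta\|u-\nabla\cL(\theta)\| .
\end{equation}
The same holds with $(\eta^{(k)},\kappa^{(k)})$ in place of $(\eta,\kappa)$. For either step size, it also holds with $(\cL^{(k)},\theta^{(k)*})$ in place of $(\cL,\theta^*)$.

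By \eqref{eq:global} and \eqref{eq:personal}, both $g$ and $g^{(k)}$ are within $C\alpha+2h^{(k)}\lesssim c_1R_0$ of $\nabla\cL$. Since $1-\sqrt{1-\kappa}\ge\kappa/2$, inequality \eqref{eq:step} shows that, for small $c_1$, both the global update and each clean local update map $\Theta$ into $\Theta$. By induction, all these iterates stay in $\Theta$ as long as no overrunning run is used. Iterating \eqref{eq:step} with \eqref{eq:global}, and its local version with \eqref{eq:personal}, and summing the geometric series gives the two stated bounds.

There are at most $(K+1)T$ calls to the filter. At a point of $\Theta$, each run overruns with conditional probability at most $\min\{1/2,e^{-qK}\}$. A union bound over the first overrun gives (i). With restarts, no overrunning run is ever used, and the number of runs per call is dominated by a geometric variable with mean $2$. This gives (ii). \qed

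\end{document}
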